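# Online Learning of Revenue-Monotone Auctions without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auction is *revenue monotone* if raising bids never lowers its revenue. Durvasula, Haghtalab, and Zampetakis [2023] showed that this non-parametric class is online learnable when the adversary is smooth. Their algorithms need a number of rounds exponential in the number of bidders $n$, and they asked whether polynomial rates and efficient algorithms are possible.

For revenue-monotone auctions we answer both questions and remove the smoothness assumption. Against worst-case adaptive adversaries, we prove the following.

1. The minimax regret over $T$ rounds against all deterministic revenue-monotone auctions is $\tilde\Theta(\sqrt{nT})$.
2. For every fixed $\epsilon$, average regret $\epsilon$ against all revenue-monotone auctions, including randomized ones, is achievable with $\mathrm{poly}(n)$ rounds and $\mathrm{poly}(n)$ time.
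3. The degree of this polynomial must grow as $\epsilon\to0$. Randomized auctions require $n^{\Omega(1/\epsilon)}$ rounds. For deterministic auctions, a $\mathrm{poly}(n,1/\epsilon)$-time algorithm would agnostically learn disjunctions.

The upper bounds follow from two structure theorems that hold at every bid profile. Up to an additive $\epsilon$, each deterministic revenue-monotone auction is dominated by a fixed list of $O(n/\epsilon)$ offers. Each randomized one is dominated by a truthful auction that reads only a constant number of the highest bids.

**Additional Key Words and Phrases:** learning in auctions, revenue monotonicity, correlated values, improper learning

## 1 INTRODUCTION

A seller who runs the same sale many times would like to earn as much as the best auction in hindsight, without assuming that bids are independent or stationary. Online learning makes this possible for benchmarks with few parameters, such as posted prices, reserve prices, and discretized level auctions [Blum and Hartline, 2005, Dudík et al., 2020, Roughgarden and Wang, 2019]. Much less is known when the benchmark consists of all truthful auctions with a given economic property.

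Durvasula et al. [2023] initiated the study of such benchmarks. They consider *smooth* auctions, a class that contains all revenue-monotone auctions, and *$\sigma$-smooth* adversaries, whose bid distributions have density at most $1/\sigma$. For constant $n$ and $\sigma$, they obtain average regret $O(T^{-1/(4(n+1))})$ against oblivious adversaries. For deterministic auctions they obtain $O(T^{-1/(8(n+1))})$ against adaptive ones. They also prove that smooth auctions as a whole cannot be learned against worst-case adversaries. Later work found the same pattern for joint ads and bilateral trade, two non-parametric problems with two agents: worst-case regret is linear, and smoothing restores learnability [Aggarwal et al., 2024, Di Gregorio et al., 2025, 2026].

These results leave three obstacles in markets with many bidders. First, the horizon is exponential in $n$. Second, the smoothness parameter can itself be exponential, since perturbing each bid within an interval of length $\delta$ gives only $\sigma=\delta^n$. Third, computation is hard even for second-price auctions with eager personalized reserves, a small subclass of the revenue-monotone auctions. Optimizing the reserves is APX-hard [Roughgarden and Wang, 2019], and efficient algorithms have aimed at a constant fraction of the benchmark [Derakhshan et al., 2019, Niazadeh et al., 2021].

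We show that revenue monotonicity overcomes all three obstacles. This property has been studied as a design goal [Goel and Khani, 2014, Rastegari et al., 2011], since a seller whose auction violates it can gain by suppressing bids. Monotone functions of $n$ variables are far too numerous to learn, and so are truthful auctions. The two conditions together, however, sharply limit how much revenue an auction can draw from correlations.

### 1.1 Our Contributions

We consider one item and $n$ bidders with values in $[0,1]$. Our algorithms always run dominant-strategy truthful, individually rational auctions. They are *improper*: the auctions they run need not be revenue monotone.

**Upper bounds.** Both results hold for every sequence of bids.

**Theorem 4.1 (Informal).** *The class of all deterministic revenue-monotone auctions is online learnable with average regret $O(\sqrt{n\log n/T}\cdot\log T)$.*

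**Theorem 5.1 (Informal).** *Average regret $\epsilon$ against all revenue-monotone auctions is achievable with $(n/\epsilon)^{C(\epsilon)}$ rounds and time. Here $C(\epsilon)=(1/\epsilon)^{O(1/\epsilon)}$ in general, and $C(\epsilon)=O(1/\epsilon)$ for deterministic auctions.*

By online-to-batch conversion, $\tilde O(n/\epsilon^2)$ samples from an arbitrary correlated distribution suffice to compete with every deterministic revenue-monotone auction. Theorem 5.1 also gives a polynomial-time learner that earns the full revenue of the best eager reserves, up to any fixed additive $\epsilon$ per round. The hardness result of Roughgarden and Wang [2019] does not apply, because it concerns learners that must output reserves.

We prove both theorems for a more general benchmark. The *safe revenue* of an auction at a profile is the revenue it guarantees at that profile and all higher ones. Our algorithms compete with the safe revenue of every truthful auction (every deterministic one, in Theorem 4.1).

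**Lower bounds.** Three results show how far these guarantees can be improved.

**Theorem 6.2 (Informal).** *The rate in Theorem 4.1 is optimal in both $n$ and $T$, up to logarithmic factors.*

**Theorem 6.3 (Informal).** *Competing with randomized revenue-monotone auctions requires $n^{\Omega(1/\epsilon)}$ rounds, even for i.i.d. bid profiles.*

**Theorem 6.4 (Informal).** *Competing with deterministic revenue-monotone auctions in time $\mathrm{poly}(n,1/\epsilon)$ is at least as hard as agnostically learning disjunctions.*

For randomized auctions, our upper and lower bounds on the degree $C(\epsilon)$ do not match.

### 1.2 Technical overview

**One-sided rounding.** Rounding bids can change revenue abruptly, and smoothing makes this event rare. For a monotone benchmark we can instead round all bids *up* and discount the price by one grid step. This loses at most one grid step at every profile.

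**Deterministic auctions.** Start from the highest grid profile and repeatedly lower the current winner's bid. We show that the sequence of winners along this one path defines an auction that dominates the original everywhere. The resulting auctions rank bidder–value pairs, as do those used to learn from *independent* bidders [Devanur et al., 2016, Morgenstern and Roughgarden, 2015]. We combine them across scales by algorithmic chaining [Cesa-Bianchi et al., 2017]. Di Gregorio et al. [2026] apply chaining to mechanisms and control each scale by smoothness. We control it by one-sided domination and a small-loss bound.

**Randomized auctions.** Raise every bid outside the top $k$ to the $(k+1)$st highest bid. This erases the information in the low bids without reducing the benchmark. The simulated auction may now sell to bidders who cannot pay, so we must redirect that allocation truthfully. We spread it over a larger group of high bidders and average over group sizes, which makes the price losses telescope. Selling only to top bidders, using a random one as a fallback buyer, and optimizing by linear programming all come from work on lookahead auctions [Dobzinski et al., 2011, Ronen, 2001]. A lookahead auction conditions on all the low bids, whereas ours must discard them to be learnable.

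## 2 PRELIMINARIES

**Notation.** Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $v_{-i}$ for $v$ without coordinate $i$, and $v_{(r)}$ for its $r$th largest coordinate.

### 2.1 Auctions

An *auction* $M=(x,p)$ maps each $v\in[0,1]^n$ to allocation probabilities $x_i(v)\ge0$ with $\sum_i x_i(v)\le1$, and to expected payments $p_i(v)\ge0$. Every auction in this paper satisfies, for all $i$, $v$, and $z\in[0,1]$,

$$v_ix_i(v)-p_i(v)\ \ge\ v_ix_i(z,v_{-i})-p_i(z,v_{-i}),\tag{DSIC}$$

$$v_ix_i(v)-p_i(v)\ \ge\ 0.\tag{IR}$$

DSIC implies that $x_i$ is nondecreasing in $v_i$ [Myerson, 1981]. The auction is *deterministic* if $x$ takes values in $\{0,1\}^n$. Its revenue is $\mathrm{Rev}(M,v)=\sum_ip_i(v)\in[0,1]$.

We call $M$ *revenue monotone* if $w\ge v$ implies $\mathrm{Rev}(M,w)\ge\mathrm{Rev}(M,v)$. Let $\mathcal M_{\rm RM}$ be the class of these auctions and $\mathcal M^D_{\rm RM}$ its deterministic members.

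### 2.2 Regret and Online Learnability

The algorithm knows the horizon $T$. In round $t$ it chooses an auction $M_t$ based on $v^1,\dots,v^{t-1}$, and then observes $v^t$. As in Durvasula et al. [2023], bidders are myopic and bid their values. The average regret against a class $\mathcal M$ is

$$\mathrm{AvgRegret}_T(\mathcal M)=\sup_{M\in\mathcal M}\frac1T\sum_{t=1}^T\big(\mathrm{Rev}(M,v^t)-\mathrm{Rev}(M_t,v^t)\big).$$

A lottery over auctions is an auction. Our algorithms choose this lottery deterministically, and our upper bounds hold for every sequence. They therefore hold against adaptive adversaries.

We use two standard results.

**Fact 2.1** (Freund and Schapire [1997, Theorem 2 and Lemma 4]). *Suppose there are at most $e^H$ experts with losses in $[0,1]$, and some expert has total loss at most $B$. Then Hedge, tuned to $B$ and $H$, has total regret at most $\sqrt{2BH}+H$.*

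**Fact 2.2** (Shalev-Shwartz [2012, Theorem 2.11]). *Let $Q\subset\mathbb R^D$ be compact and convex. Let $\pi^t$ maximize $\sum_{\tau<t}\langle c^\tau,\pi\rangle-\|\pi\|_2^2/(2\eta)$ over $Q$. Then every $\pi\in Q$ satisfies*

$$\sum_t\langle c^t,\pi-\pi^t\rangle\le\frac{\|\pi\|_2^2}{2\eta}+\eta\sum_t\|c^t\|_2^2.$$

## 3 GRID AUCTIONS AND SAFE REVENUE

### 3.1 Grid Auctions

Let $G\subset[0,1]$ be a finite set containing $0$, and let $\lfloor v\rfloor$ round each coordinate of $v$ down to $G$. Unless stated otherwise, $G$ is $G_K=\{0,1/K,\dots,1-1/K\}$.

**Definition 3.1 (Grid Auction).** Let $x:G^n\to[0,1]^n$ satisfy $\sum_ix_i\le1$, with each $x_i(g)$ nondecreasing in $g_i$. Define *weights* $\pi_i(a\mid g_{-i})\ge0$, for prices $a\in G$, and payments by

$$x_i(g)=\sum_{a\le g_i}\pi_i(a\mid g_{-i}),\qquad p_i(g)=\sum_{a\le g_i}a\,\pi_i(a\mid g_{-i}).\tag{1}$$

The *grid auction* with rule $x$ applies these allocations and payments at $g=\lfloor v\rfloor$.

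A bidder with value $v_i$ who bids $z$ has utility $\sum_{a\le z}(v_i-a)\pi_i(a\mid g_{-i})$. This is maximized and nonnegative at $z=v_i$, so grid auctions satisfy DSIC and IR. Payments are linear in the allocation rule. In a deterministic grid auction, the winner pays her lowest winning bid.

**Claim 3.2.** *The class $\mathcal M^D_{\rm RM}$ contains every second-price auction with eager reserves. It has infinite pseudo-dimension already for $n=2$.*

*Proof.* An eager auction discards bidders below their reserves and sells to the highest remaining bidder. She pays the larger of her reserve and the next remaining bid. Revenue is at least $c>0$ exactly when some remaining bidder has reserve at least $c$, or two remaining bidders bid at least $c$. Raising bids preserves both events.

For the second statement, take any grid $G$. Sell to bidder 1 if $g_1\ge g_2$, and otherwise to bidder 2. The revenue is $\min(g_2,g_1^+)$, where $g_1^+$ is the next grid point above $g_1$, or $\infty$ if there is none. This is monotone. At the profile $(1,z)$, it is at least $z$ exactly when $z\in G$. Varying $G$ shatters any finite set of such profiles with $z>0$. ∎

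### 3.2 Safe Revenue

**Definition 3.3 (Safe Revenue).** For any auction $M$, let $\mathrm{Safe}(M,v)=\inf_{w\ge v}\mathrm{Rev}(M,w)$.

This is the largest nondecreasing function below $\mathrm{Rev}(M,\cdot)$. The two coincide exactly when $M$ is revenue monotone. For a grid auction, $\mathrm{Safe}(M,v)$ is the minimum revenue over grid profiles $u\ge\lfloor v\rfloor$. It therefore suffices to compare auctions on the same grid at grid profiles.

Myerson's auction for asymmetric bidders need not be revenue monotone in this pointwise sense. For priors uniform on $[0,1]$ and $[0,1/2]$, it earns $0.5$ at $(0.6,0)$ and $0.35$ at $(0.6,0.5)$. For such auctions our guarantees concern only safe revenue.

**Lemma 3.4 (Rounding).** *For every auction $M$ and every $K$, some grid auction $M'$ on $G_K$ satisfies $\mathrm{Safe}(M',v)\ge\mathrm{Safe}(M,v)-1/K$ for all $v$. If $M$ is deterministic, so is $M'$.*

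*Proof.* Use the rule $x'(g)=x(g+\mathbf 1/K)$. Fix $i$ and $g$. Let $X_j$ and $P_j$ be bidder $i$'s allocation and payment in $M$ when she bids $z_j=(j+1)/K$ and the others bid $g_{-i}+\mathbf 1/K$.

IR gives $P_0\le z_0X_0$, and DSIC gives $P_j-P_{j-1}\le z_j(X_j-X_{j-1})$. Summing up to $j=Kg_i$ and using (1),

$$p_i(g+\mathbf 1/K)\le p_i'(g)+x_i'(g)/K.$$

Sum over $i$. Since $\lfloor v\rfloor+\mathbf 1/K\ge v$, we get $\mathrm{Rev}(M',v)\ge\mathrm{Safe}(M,v)-1/K$. The right side is nondecreasing in $v$, so it also bounds $\mathrm{Safe}(M',v)$ from below. ∎

## 4 DETERMINISTIC AUCTIONS

**Theorem 4.1.** *There is an online algorithm such that, for every sequence $v^1,\dots,v^T$ and every deterministic auction $M$,*

$$\frac1T\sum_t\big(\mathrm{Safe}(M,v^t)-\mathrm{Rev}(M_t,v^t)\big)\le(8+3\log_2T)\sqrt{\frac{n\ln(n+2)}{T}}.$$

*In particular, the same bound holds for $\mathrm{AvgRegret}_T(\mathcal M^D_{\rm RM})$.*

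**Main proof ideas.** Lemma 3.4 leaves finitely many candidates, but their number is doubly exponential in $n$. Section 4.1 reduces it to $(n+1)^{nK}$ with no further loss. Running Hedge on one such family would give total regret of order $T^{2/3}$. Section 4.2 reaches $\sqrt T$ by using all dyadic grids together.

### 4.1 Domination by List Auctions

**Definition 4.2 (List Auction).** A *list* is a sequence of bidders $i_1,\dots,i_m$ in which each bidder appears at most $K$ times. If position $r$ is the $c$th appearance of $i_r$, its price is $a_r=1-c/K$. At a profile $g\in G_K^n$, position $r$ is *accepted* if $g_{i_r}\ge a_r$. The *list auction* is the grid auction that sells to the owner of the first accepted position, if there is one.

Raising a bid only adds accepted positions of that bidder. So it cannot make her lose, and it cannot turn another bidder from a loser into a winner. The winner pays the price of her last position that precedes all positions accepted by others. There are at most $(n+1)^{nK}$ lists.

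**Theorem 4.3.** *For every deterministic grid auction $M$ on $G_K$, some list auction $L$ on $G_K$ satisfies $\mathrm{Safe}(L,v)\ge\mathrm{Safe}(M,v)$ for all $v$.*

*Proof.* Start at $u^0=(1-1/K)\mathbf 1$. For $r=1,2,\dots$, do the following.

- If $M$ does not sell at $u^{r-1}$, stop.
- Otherwise append its winner $i_r$ to the list. The price of this position is $a_r=u^{r-1}_{i_r}$.
- If $a_r=0$, stop. Otherwise obtain $u^r$ from $u^{r-1}$ by lowering coordinate $i_r$ by $1/K$.

Each bidder is appended at most $K$ times, so this defines a list auction $L$. Fix a grid profile $g$. Whenever $u^r$ is defined,

$$\text{if bidder }j\text{ accepts none of her positions among }1,\dots,r,\text{ then }g_j\le u^r_j.\tag{2}$$

Indeed, either she has not appeared and $u_j^r$ is the top grid point, or she has rejected the price $u_j^r+1/K$.

Suppose no position is accepted. A price of zero is always accepted, so the construction stopped at a profile $u$ where $M$ does not sell. By (2), $g\le u$. Hence $\mathrm{Safe}(M,g)=0$.

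Otherwise, the winner $i$ of $L$ pays $a_r$ for some $r$ with $i_r=i$, and no other bidder accepts a position before $r$. By (2), the profile $w=(1-1/K,\,u^{r-1}_{-i})$ satisfies $w\ge g$. In $M$, bidder $i$ wins against $u^{r-1}_{-i}$ with the bid $a_r$. She therefore wins at $w$ and pays at most $a_r$. Thus

$$\mathrm{Safe}(M,g)\le\mathrm{Rev}(M,w)\le a_r=\mathrm{Rev}(L,g).$$

In both cases $\mathrm{Rev}(L,g)\ge\mathrm{Safe}(M,g)$. The right side is nondecreasing in $g$, which proves the theorem. ∎

### 4.2 Proof of Theorem 4.1

Let $d=n\ln(n+2)$. The bound is trivial if $T<d$, so assume $T\ge d$ and set $J=\lfloor\log_2\sqrt{T/d}\rfloor$.

**The tree.** The root is the auction that never sells. For $1\le j\le J$, the nodes at level $j$ are the list auctions on $G_{2^j}$. Assign each node $L'$ at level $j+1$ a parent $L$ at level $j$ such that

$$\mathrm{Safe}(L',\cdot)\le\mathrm{Safe}(L,\cdot)+2^{-j}.$$

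The root serves for $j=0$. For $j\ge1$, a parent exists by Lemma 3.4 and Theorem 4.3. Summing along a path, every descendant $L'$ of a level-$j$ node $L$ satisfies

$$\mathrm{Safe}(L',\cdot)\le\mathrm{Safe}(L,\cdot)+2^{1-j}.\tag{3}$$

**The algorithm.** In each round, every node $L$ proposes a distribution over its subtree, including itself. Let $y_L^t$ be the expected value of $\mathrm{Safe}(\cdot,v^t)$ under that distribution.

A leaf proposes itself. An internal node $L$ at level $j$ uses Hedge to mix its *options*, which are $L$ itself and the proposals of its children. An option with expected safe revenue $y$ receives the loss

$$\tfrac13\big(\mathrm{Safe}(L,v^t)+2^{1-j}-y\big),$$

which lies in $[0,1]$ by (3). The algorithm runs the root's proposal, so $\mathrm{Rev}(M_t,v^t)\ge y^t_{\rm root}$.

**Regret.** The option $L$ has total loss exactly $B=2^{1-j}T/3$. The logarithm of the number of options is at most $H=2^{j+1}d$. By Fact 2.1, every child $L'$ of $L$ satisfies

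$$\sum_t(y_{L'}^t-y_L^t)\le3\big(\sqrt{8Td/3}+2^{j+1}d\big)\le5\sqrt{Td}+6\cdot2^jd.$$

Given a deterministic $M$, Lemma 3.4 and Theorem 4.3 provide a level-$J$ node whose safe revenue is at least $\mathrm{Safe}(M,\cdot)-2^{-J}$. Summing along the path to that node,

$$\sum_t\big(\mathrm{Safe}(M,v^t)-\mathrm{Rev}(M_t,v^t)\big)\le5J\sqrt{Td}+6\cdot2^Jd+2^{-J}T\le(5J+8)\sqrt{Td}.$$

Since $J\le\frac12\log_2T$, the theorem follows. ∎

## 5 RANDOMIZED AUCTIONS AND EFFICIENT ALGORITHMS

**Theorem 5.1.** *For every $\epsilon\in(0,1/2)$ there are $N=(1/\epsilon)^{O(1/\epsilon)}$ and $T_0=(n/\epsilon)^{O(N)}$ with the following property. For every $T\ge T_0$, an algorithm using time $\mathrm{poly}(T_0,\log T)$ per round guarantees*

$$\frac1T\sum_t\big(\mathrm{Safe}(M,v^t)-\mathrm{Rev}(M_t,v^t)\big)\le\epsilon$$

*for every sequence and every auction $M$. In particular, $\mathrm{AvgRegret}_T(\mathcal M_{\rm RM})\le\epsilon$. If only deterministic $M$ are considered, one can take $N=O(1/\epsilon)$.*

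**Main proof ideas.** Rank bidders by decreasing bid, breaking ties by index. Let $\mathrm{top}_k(g)$ record the identities and bids of the $k$ highest-ranked bidders, or of all bidders if there are fewer.

**Definition 5.2 (Depth).** A grid auction has *depth $N$* if, for each bidder $i$:

- $x_i(g)$ depends on $g_{-i}$ only through $\mathrm{top}_N(g_{-i})$;
- $x_i(g)=0$ unless $i$ is among the $N$ highest-ranked bidders at $g$.

Depth $N$ implies every larger depth and is preserved by mixtures. Every grid auction has depth $n$.

Sections 5.1 and 5.2 show that a depth independent of $n$ suffices to approximate safe revenue. Section 5.3 shows that auctions of bounded depth form a polytope of polynomial size, on which revenue is linear.

### 5.1 Pooling the Low Bids

Fix a grid auction $M=(x,p)$ and an integer $0\le k<n$. For a grid profile $g$, let $S$ be the set of the $k$ highest-ranked bidders and let $s=g_{(k+1)}$. The *pooled profile* $w\ge g$ has $w_i=g_i$ for $i\in S$ and $w_i=s$ otherwise. Define

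$$x_i^k(g)=\mathbb 1[i\in S]\,x_i(w),\qquad \ell(g)=1-\sum_{i\in S}x_i(w).$$

We call $\ell(g)\in[0,1]$ the *leftover*. It depends only on $\mathrm{top}_{k+1}(g)$.

**Lemma 5.3.** *The rule $x^k$ defines a grid auction $M^k$ of depth $k$, and*

$$\mathrm{Safe}(M,g)\le\mathrm{Rev}(M^k,g)+g_{(k+1)}\,\ell(g).$$

*Proof.* Fix $i$ and $g_{-i}$. If no bid puts $i$ in $S$, her allocation is always zero. Otherwise let $\theta$ be the least such bid. For all $g_i\ge\theta$, the set $S\setminus\{i\}$ consists of the top $k-1$ other bidders, and $s$ is the $k$th highest other bid. Thus $w_{-i}$ does not vary with $g_i$ on this range, and it is determined by $\mathrm{top}_k(g_{-i})$.

It follows that $x_i^k(\cdot,g_{-i})$ is zero below $\theta$ and equals $x_i(\cdot,w_{-i})$ from $\theta$ on. This proves monotonicity and the depth bound. Feasibility is inherited from $x(w)$.

The weights of $x_i^k(\cdot,g_{-i})$ arise from those of $x_i(\cdot,w_{-i})$ by moving all weight below $\theta$ up to $\theta$. Hence each $i\in S$ pays at least $p_i(w)$ in $M^k$. By IR, the bidders outside $S$ pay at most $s\ell(g)$ in total when $M$ is run at $w$. Finally, $\mathrm{Safe}(M,g)\le\mathrm{Rev}(M,w)$. ∎

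### 5.2 Selling the Leftover

It remains to sell the leftover at a price near $g_{(k+1)}$. For list auctions we can divide it equally within $S$.

**Lemma 5.4.** *For every list auction $L$ and every $k\ge1$, some grid auction $M'$ of depth $k$ satisfies $\mathrm{Rev}(M',v)\ge(1-1/k)\,\mathrm{Safe}(L,v)$ for all $v$.*

*Proof.* If $k\ge n$, take $M'=L$. Otherwise apply Section 5.1 to $L$ and set

$$y_i(g)=x_i^k(g)+\mathbb 1[i\in S]\,\ell(g)/k.$$

Then $\sum_iy_i=1$. Moreover $y_i=(1-1/k)x_i^k+z_i/k$, where

$$z_i(g)=\mathbb 1[i\in S]\Big(1-\sum_{j\in S\setminus\{i\}}x_j(w)\Big).$$

While $i\in S$, raising $g_i$ changes only coordinate $i$ of $w$. In a list auction this cannot increase another bidder's allocation. So $z_i$ is nondecreasing in $g_i$, and $y$ defines a grid auction $M'$ of depth $k$.

For $i\in S$, all weight of $z_i$ lies at prices at least $s$, and $z_i(g)\ge\ell(g)$. By the linearity of (1),

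$$\mathrm{Rev}(M',g)\ge(1-1/k)\,\mathrm{Rev}(L^k,g)+s\ell(g).$$

Lemma 5.3 completes the proof. ∎

For a general auction, a higher bid can increase a rival's allocation, so equal division need not be truthful. We instead compute each bidder's share without using her bid.

**Theorem 5.5.** *For every grid auction $M$ and every integer $h\ge1$, some auction $M'$ on the same grid has depth $(h+1)^h$ and satisfies*

$$\mathrm{Rev}(M',v)\ge\mathrm{Safe}(M,v)-3/h\qquad\text{for all }v.$$

*Proof.* If $n\le(h+1)^h$, take $M'=M$. Assume otherwise.

*One scale.* Fix $0\le k<m<n$ and put $\rho=(k+1)/m$. Let $x^k$ and $\ell$ be as in Section 5.1, and let $S'$ be the set of the $m$ highest-ranked bidders at $g$. Define

$$z_i(g)=\mathbb 1[i\in S']\,\frac{\ell(0,g_{-i})}{m},\qquad y_i(g)=\frac{x_i^k(g)+z_i(g)}{1+\rho},$$

where $(0,g_{-i})$ is $g$ with bidder $i$'s bid replaced by zero. Both $x_i^k$ and $z_i$ are nondecreasing in $g_i$ and vanish when $i\notin S'$. Since $k+1\le m$, both depend on $g_{-i}$ only through $\mathrm{top}_m(g_{-i})$.

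There are $(1-\rho)m$ bidders with ranks $k+2,\dots,m$. Lowering the bid of one of them leaves $\mathrm{top}_{k+1}(g)$ unchanged, so for these bidders $\ell(0,g_{-i})=\ell(g)$. Each of the other $\rho m$ bidders in $S'$ has $0\le z_i(g)\le1/m$. Therefore

$$(1-\rho)\ell(g)\le\sum_iz_i(g)\le\ell(g)+\rho.\tag{4}$$

Since $\sum_ix_i^k(g)=1-\ell(g)$, the upper bound gives $\sum_iy_i(g)\le1$. Thus $y$ defines a grid auction $M^{k,m}$ of depth $m$.

For $i\in S'$, all weight of $z_i$ lies at the least bid that puts her in $S'$. That bid is at least $g_{(m+1)}$. The lower bound in (4) and Lemma 5.3 give

$$\begin{aligned}(1+\rho)\,\mathrm{Rev}(M^{k,m},g)&\ge\mathrm{Rev}(M^k,g)+(1-\rho)\,\ell(g)\,g_{(m+1)}\\&\ge\mathrm{Safe}(M,g)-\big(g_{(k+1)}-g_{(m+1)}\big)-\rho.\end{aligned}$$

As revenue is at most 1,

$$\mathrm{Rev}(M^{k,m},g)\ge\mathrm{Safe}(M,g)-\big(g_{(k+1)}-g_{(m+1)}\big)-2\rho.\tag{5}$$

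*Averaging over scales.* Set $k_r=(h+1)^r-1$ for $r=0,\dots,h$. Let $M'$ be the uniform mixture of the $h$ auctions $M^{k_r,k_{r+1}}$ with $0\le r<h$. Each has depth at most $k_h$, and each has

$$\rho=\frac{(h+1)^r}{(h+1)^{r+1}-1}\le\frac1h.$$

The gaps in (5) sum to $g_{(1)}-g_{(k_h+1)}\le1$. Averaging (5) therefore gives a loss of at most $1/h+2/h$. ∎

### 5.3 Proof of Theorem 5.1

Set $K=\lceil3/\epsilon\rceil$, $h=\lceil9/\epsilon\rceil$, and $N=(h+1)^h$. By Lemma 3.4 and Theorem 5.5, for every $M$ there is a depth-$N$ auction $M'$ on $G_K$ with

$$\mathrm{Rev}(M',\cdot)\ge\mathrm{Safe}(M,\cdot)-2\epsilon/3.\tag{6}$$

For deterministic $M$, Lemma 3.4, Theorem 4.3, and Lemma 5.4 give (6) with $N=\lceil3/\epsilon\rceil$.

Describe a depth-$N$ auction by its nonnegative weights $\pi_i(a\mid\mathrm{top}_N(g_{-i}))$. Keep only those for which the bid $a$ puts $i$ in the top $N$, since the others must vanish. There are at most $D=(nK)^{N+1}$ variables.

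The only further constraints are $\sum_ix_i(g)\le1$. Each depends on $g$ only through $\mathrm{top}_{N+1}(g)$, so at most $D$ of them are distinct. Variables and constraints can be enumerated in time $\mathrm{poly}(D)$: a candidate record of top bidders occurs at some profile exactly when it occurs with all unlisted bids equal to zero.

Thus the depth-$N$ auctions form an explicit polytope $Q$ of dimension at most $D$, with all coordinates in $[0,1]$. By (1), revenue at $v^t$ equals $\langle c^t,\pi\rangle$ for a vector $c^t$ with entries in $G_K$.

Run the algorithm of Fact 2.2 with $\eta=1/\lceil\sqrt T\rceil$. Its total regret against $Q$ is at most $2D\sqrt T$. For $T\ge T_0=\lceil(6D/\epsilon)^2\rceil$ this is at most $\epsilon T/3$, and (6) gives the claimed guarantee.

Each round solves a convex quadratic program with rational data of size $\mathrm{poly}(D,\log T)$. This can be done exactly in polynomial time [Kozlov et al., 1980]. ∎

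## 6 LOWER BOUNDS

The results in this section apply to randomized and improper learners. All three use the following observation.

**Claim 6.1.** *Suppose bidder $i$ has allocation $\alpha$ at $(a,v_{-i})$. If $b>a$ and no other bid exceeds $b$, then the revenue at $(b,v_{-i})$ is at most $b-(b-a)\alpha$.*

*Proof.* With value $b$, she can obtain utility at least $(b-a)\alpha$ by bidding $a$. Welfare is at most $b$, and all other utilities are nonnegative. ∎

### 6.1 The Rate for Deterministic Auctions

**Theorem 6.2.** *For $T\ge n$, there is a distribution over sequences on which every algorithm has $\mathbb E[\mathrm{AvgRegret}_T(\mathcal M^D_{\rm RM})]\ge\frac18\sqrt{n/T}$.*

*Proof.* We repeat the standard two-price construction once per bidder. Form $n$ blocks of $m=\lfloor T/n\rfloor\ge T/(2n)$ rounds. In each round of block $i$, bidder $i$ bids $1/2$ or $1$ according to an independent fair coin. All other bids, and all bids outside the blocks, are zero.

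If an auction allocates $\alpha$ to her at the bid $1/2$, its expected revenue is at most $\frac12\cdot\frac\alpha2+\frac12(1-\frac\alpha2)=\frac12$.

In hindsight, the better of the reserves $1/2$ and $1$ earns $\max(m/2,X_i)$ in block $i$, where $X_i\sim\mathrm{Bin}(m,1/2)$. Khintchine's inequality [Szarek, 1976] gives $\mathbb E[(X_i-m/2)^+]\ge\frac14\sqrt{m/2}$. These reserves together define an auction in $\mathcal M^D_{\rm RM}$ by Claim 3.2. The expected total regret is therefore at least $\frac n4\sqrt{m/2}\ge\frac18\sqrt{nT}$. ∎

### 6.2 Randomized Auctions Need More Rounds

A randomized revenue-monotone auction can make one bidder's price depend arbitrarily on which group of $k$ others is present. When two groups are present, it restores monotonicity by sharing a cheap sale among their members. A learner who sees only one group must share that sale among fewer bidders, which costs more.

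**Theorem 6.3.** *Let $k\ge2$ be even, $n\ge2k^2+1$, and $T\le\frac1{12}\left(\frac{n-1}2\right)^{k/4}$. For every algorithm there is a distribution over profiles such that, on $T$ independent draws,*

$$\mathbb E[\mathrm{AvgRegret}_T(\mathcal M_{\rm RM})]\ge\frac1{24(k+2)}.$$

In particular, no bound of the form $\mathrm{poly}(n)\,T^{-c}$ with constant $c>0$ holds for $\mathcal M_{\rm RM}$.

*Proof.* Call bidders $1,\dots,n-1$ *members*. Choose a prime $q$ with $\frac{n-1}{2k}\le q\le\frac{n-1}k$. Then $q\ge k$ and $q^2\ge(n-1)/2$.

Identify $[k]\times\mathbb F_q$ with a set of members. Let $\mathcal C$ consist of the graphs, on $k$ fixed distinct points, of all polynomials over $\mathbb F_q$ of degree at most $k/2$. Each set in $\mathcal C$ has size $k$, the union of any two has size at least $3k/2$, and $|\mathcal C|\ge q^{k/2}\ge12T$.

*The auctions.* For each $F:\mathcal C\to\{1/4,1/2\}$ we define a grid auction $M_F$ on $\{0,1/4,1/2,1\}$. Let $A$ be the set of members bidding at least $1/2$, and let $\beta=1-1/(6k)$. If no member bids 1, there are three cases.

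1. If $|A|<3k/2$ and $A$ contains no set of $\mathcal C$, do not sell.
2. If $|A|<3k/2$ and $A\supseteq C$ for some $C\in\mathcal C$, then $C$ is unique. Sell to bidder $n$ if $g_n\ge F(C)$, and otherwise do not sell.
3. If $|A|\ge3k/2$, sell to bidder $n$ if $g_n\ge1/2$. Otherwise allocate $1/(2|A|)$ to each member of $A$.

If some member bids 1, there is a fourth case.

4. Let $i$ be the lowest-indexed member bidding 1, and let $\alpha=x_i(1/2,g_{-i})$. Allocate $\beta+\alpha/2$ to $i$ and nothing to anyone else.

In case 4 we have $\alpha\le1/(3k)$, so $\alpha\le\beta+\alpha/2\le1$. A member receives nothing at bids below $1/2$. She receives something at $1/2$ only if no other member bids 1, and then she is the one selected when she raises her bid to 1. Bidder $n$ faces a threshold rule. So the allocation rule is feasible and nondecreasing in each bidder's own bid.

By (1), the revenues are as follows.

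| Case | Revenue |
|---|---|
| 1 | $0$ |
| 2 | $F(C)\cdot\mathbb 1[g_n\ge F(C)]$ |
| 3 | $1/4$ if $g_n<1/2$, and $1/2$ otherwise |
| 4 | $\alpha/2+(\beta-\alpha/2)=\beta$ |

Each row is nondecreasing in $g_n$. For fixed $g_n$, revenue is nondecreasing down the table. Raising a member's bid never moves to an earlier case, and within case 2 it preserves $C$. Hence $M_F\in\mathcal M_{\rm RM}$.

*The distribution.* Let $\lambda=2/(k+2)$, so that $1-\lambda=k\lambda/2$. Draw $C\in\mathcal C$ uniformly. Members outside $C$ bid zero.

- With probability $\lambda$, all of $C$ bid $1/2$, and bidder $n$ bids $F(C)$.
- Otherwise, one uniformly random member of $C$ bids 1, the rest of $C$ bid $1/2$, and bidder $n$ bids $1/4$.

Choose $F$ uniformly at random before the first round. The expected revenue of $M_F$ per round is

$$\tfrac38\lambda+(1-\lambda)\beta=1-\lambda+\tfrac7{24}\lambda.$$

*The learner.* Condition on the past, on $M_t$, and on the current set $C$. Suppose $C$ has not been drawn before, so that $F(C)$ is still uniform. Consider the profile where $C$ bids $1/2$ and bidder $n$ bids $1/4$. Let $\xi$ be bidder $n$'s allocation there, and let $\gamma$ be the total allocation to $C$.

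The revenue at this profile is at most $\xi/4+\gamma/2$. By Claim 6.1, it is at most $1/2-\xi/4$ when bidder $n$ raises her bid to $1/2$. It is at most $1-\gamma/(2k)$ on average when a random member of $C$ raises hers to 1. The conditional expected revenue is therefore at most

$$\lambda\Big(\frac14+\frac\gamma4\Big)+(1-\lambda)\Big(1-\frac\gamma{2k}\Big)=1-\lambda+\frac\lambda4.$$

If $C$ has been drawn before, expected revenue is at most the expected highest bid, $1-\lambda+\lambda/2$. This happens with probability at most $T/|\mathcal C|\le1/12$.

The learner thus earns at most $1-\lambda+13\lambda/48$ per round. Its expected average regret is at least $\lambda/48=1/(24(k+2))$. Some fixed $F$ attains this bound. ∎

### 6.3 A Computational Barrier

The algorithm of Theorem 4.1 is not efficient. We explain this by a reduction in the spirit of Kanade and Steinke [2014], who relate sleeping experts to learning disjunctions.

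For a distribution of pairs $(A,y)$ with $A\subseteq[n]$ and $y\in\{0,1\}$, a randomized predictor $f:2^{[n]}\to[0,1]$ has error

$$\mathrm{err}(f)=\mathbb E\big[y(1-f(A))+(1-y)f(A)\big].$$

*Agnostically learning disjunctions* means using samples to find a predictor whose expected error is within $\delta$ of that of the best function $f_B(A)=\mathbb 1[A\cap B\ne\emptyset]$. A $\mathrm{poly}(n,1/\delta)$-time algorithm for this task would also learn DNF formulas [Kearns et al., 1994]. None exists under the random $K$-SAT refutation assumption of Daniely and Shalev-Shwartz [2016].

**Theorem 6.4.** *Suppose an algorithm achieves expected average regret $\epsilon$ against $\mathcal M^D_{\rm RM}$ on i.i.d. profiles with $\mathrm{poly}(n,1/\epsilon)$ rounds and time, including the time to run its auctions. Then disjunctions are agnostically learnable in time $\mathrm{poly}(n,1/\delta)$.*

*Proof.* Let $v^A$ be the profile with bids $1/2$ on $A$ and zero elsewhere. Given a sample $(A,y)$, draw $i\in[n]$ uniformly and output:

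- $v^A$, if $y=1$ and $i=1$;
- $v^A$ with bid $i$ raised to 1, if $y=0$ and $i\in A$;
- the zero profile, otherwise.

For an auction $M$, define the predictor $f_M(A)=\sum_{i\in A}x_i(v^A)$. By IR and Claim 6.1, the expected revenue of $M$ is at most

$$\frac1n\,\mathbb E\Big[\frac{y\,f_M(A)}2+(1-y)\Big(|A|-\frac{f_M(A)}2\Big)\Big]=c-\frac{\mathrm{err}(f_M)}{2n},\tag{7}$$

where $c=\frac1n\mathbb E[y/2+(1-y)|A|]$ does not depend on $M$.

For $B\subseteq[n]$, define a deterministic grid auction $M_B$ on $\{0,1/2,1\}$. Call the lowest-indexed bidder of $B$ who bids at least $1/2$ the *fallback*, if one exists. Sell to the lowest-indexed bidder who bids 1. If there is none, sell to the fallback.

Revenue is at least $1/2$ exactly when the item sells. It equals 1 exactly when a bidder other than the fallback bids 1. Raising bids preserves both events, so $M_B\in\mathcal M^D_{\rm RM}$. The same description shows that $f_{M_B}=f_B$ and that $M_B$ attains the bound (7).

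Run the algorithm with $\epsilon=\delta/(2n)$ and output $f_{M_t}$ for a uniformly random round $t$. Since $M_t$ is independent of $v^t$, (7) and the regret bound give

$$\mathbb E[\mathrm{err}(f_{M_t})]\le\min_B\mathrm{err}(f_B)+\delta.\qquad∎$$

## 7 CONCLUSIONS

A seller can compete with every revenue-monotone auction on arbitrary bid sequences, with resources polynomial in the number of bidders at any fixed accuracy. For deterministic auctions, the whole class has the same regret as $n$ reserve prices, up to logarithmic factors. In contrast, competition-monotone auctions, the other main example of Durvasula et al. [2023], cannot be learned against worst-case adversaries by their Theorem 6.1.

Several questions remain.

- *Determine the exponent for randomized auctions.* It lies between $\Omega(1/\epsilon)$ and $(1/\epsilon)^{O(1/\epsilon)}$. Depth $O(1/\epsilon)$ in Theorem 5.5 would close the gap.
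- *Find subclasses with fully polynomial algorithms.* The auctions in Theorem 6.4 are not eager-reserve auctions, so the reduction leaves that benchmark open.
- *Go beyond one item.* The rounding argument applies to other single-parameter environments, but Theorem 4.3 relies on there being only one winner to follow.
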